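# Truncation, Forbidden Patterns, and Efficient Inference for Sparse Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conditionally independent relationship model of D'Amour and Airoldi, interactions occur only along the edges of an unobserved relationship graph. Their truncated likelihood estimator needs no model for this graph, but it is less efficient than an oracle that observes the graph. We ask how much of the loss can be recovered by assuming that the graph avoids finitely many connected patterns as induced subgraphs. We consider regular outcome models with finitely many covariate values and nonsingular truncated information, and we let the average degree diverge. The worst-case answer is all or nothing. If the assumption rules out some tree, some clique minus an edge, and some complete bipartite graph minus an edge, then a randomized estimator attains the oracle variance, whatever the degree distribution. Otherwise, for every average degree up to a small power of the number of actors, there are permitted graphs at which the truncated estimator is locally asymptotically minimax. This remains true when the number of relationships is known to within the order of its square root.

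## 1 Introduction

Two actors who never interact may be strangers, or they may be acquaintances who had no occasion to interact. The conditionally independent relationship (CIR) model of D'Amour and Airoldi encodes this distinction with a hidden relationship graph $R$. Those authors show that misspecifying the sparsity of $R$ can make the target of an estimator drift with the sample. Their remedy is the maximum truncated likelihood estimator (MTLE), which uses only the nonzero outcomes.

The remedy has a price. Their Theorem 5 bounds the loss of information, relative to an oracle that knows $R$, by a constant factor. This factor can be large. For Poisson outcomes with mean $\mu$, the relative efficiency is $1-\mu/(e^\mu-1)$, about one tenth at $\mu=0.2$. D'Amour and Airoldi describe a tradeoff: a model for $R$ can reduce the variance, but it brings back sensitivity to sparsity.

We study assumptions that describe local structure instead of a sparsity rate. Transitivity, for example, says that no three actors induce a path. An assumption of this kind suits superpopulation inference, because it passes from the population to every sample of actors. We determine which such assumptions improve on the MTLE in the worst case, and by how much.

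### 1.1 A running example: unrecorded teams

Suppose that two inventors have a relationship exactly when they share a team. Each inventor belongs to at most $a$ teams. The teams are not recorded, and their sizes are arbitrary.

If two teams can share at most $b$ inventors, for a fixed $b$, our results show that the oracle variance is attainable whenever the average degree diverges. If $a\ge2$ and overlaps are unrestricted, the MTLE cannot be improved in the local minimax sense. The obstruction is a pair of teams that differ in one member each. Such a pair creates a clique with one edge missing, and a small number of these missing edges can imitate a change in the interaction rate.

### 1.2 Contributions

The main result, Theorem 2, is a dichotomy for classes defined by finitely many connected forbidden induced subgraphs, under the regularity conditions of Section 2. Depending on a criterion that can be read from the forbidden list, either the oracle bound is attained whenever the average degree diverges, or the MTLE is locally minimax at suitable sparse graphs in the class.

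The positive half needs two building blocks. Section 3 shows that, when the three patterns are excluded, most relationships lie in large complete joins between neighborhoods. Section 4 uses this to impute $R$ without bias, given the interaction probabilities. With $n$ actors and $m$ relationships, bounded weighted totals of the imputed graph have variance at most $\epsilon m+C_\epsilon n$, whereas inverse probability weighting gives order $m$. Section 5 proves both halves, and gives an example showing that the lower bound needs a restriction on degree growth.

### 1.3 Related work

The closest result is the efficiency bound of D'Amour and Airoldi. When $R$ is unrestricted, optimality of the MTLE is a version of classical results on conditional likelihood (Sanathanan, 1972; Godambe, 1976). Our lower bound shows that this optimality survives severe restrictions on $R$. Our upper bound identifies exactly which restrictions, among those we consider, overturn it.

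Chang, Kolaczyk and Yao (2022) show that subgraph densities cannot in general be estimated from one noisy network with unknown error rates, and they turn to replicated networks. We use their device of multiplying unbiased edge indicators. Klusowski and Wu (2020) exploit chordality to count components under vertex sampling at a known rate. Neither paper treats efficiency relative to an oracle for the hidden graph.

Our criterion resembles the fact that a finitely defined class has bounded degeneracy exactly when it excludes a forest, a clique and a complete bipartite graph (Kierstead and Penrice, 1994; Atminas and Lozin, 2022). Our classes, however, may contain arbitrarily large cliques and complete bipartite graphs. Lemma 1 combines the semi-ladders of Fabiański et al. (2019) with the good sets of Malliaris and Shelah (2014). The splitting of one graph into independent layers is the sprinkling device of random graph theory, and the final estimator uses Le Cam's discretized one-step construction.

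## 2 Framework and Preliminaries

### 2.1 CIR samples

Let $V$ be a set of $n$ actors. We identify a graph on $V$ with its edge set. The relationship graph $R$ is unknown and has $m$ edges, with indicators $R_e$. Every pair $e$ has an observed covariate $X_e$ in a fixed finite set. We condition on $R$ and $X$ throughout.

The outcomes $Y_e$ are independent. If $e\notin R$, then $Y_e=0$. If $e\in R$, then $Y_e$ has density $f_\beta(\cdot\mid X_e)$, where $\beta$ lies in an open subset of $\mathbb R^q$. Write $\mathbb P_{\beta,R}$ for the joint law. Let $A_e=\mathbf 1\{Y_e\ne0\}$, and let $A$ be the corresponding graph. Let $p_e=p(\beta,X_e)$ be the probability of a nonzero outcome under $f_\beta$, and let $\dot p_e$ be its gradient in $\beta$.

### 2.2 Truncated and oracle information

Let $\psi_\beta(y,x)$ be the score of the zero-truncated outcome law. The oracle score is

$$
\Psi_R(\beta)=\sum_{e\in A}\Big[\psi_\beta(Y_e,X_e)+\frac{\dot p_e}{p_e(1-p_e)}\Big]-\sum_e R_e\frac{\dot p_e}{1-p_e}.\tag{1}
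$$

Only the last sum is unobserved. The information per relationship is $i^{or}=i^{tr}+i^{bin}$, where

$$
i^{tr}=p\,\mathrm{Var}(\psi_\beta\mid Y\neq0),\qquad i^{bin}=\frac{\dot p\dot p^\top}{p(1-p)}.
$$

Fix $\beta_0$ and a covariate distribution $\nu$. Let $I^{tr}$ and $I^{or}$ be the $\nu$-averages of $i^{tr}$ and $i^{or}$ at $\beta_0$.

**Definition 1 (Design Sequence).** A design sequence is a choice of $(R,X)$ for each $n$ such that $m\to\infty$ and the empirical distribution of $(X_e)_{e\in R}$ tends to $\nu$.

We make two assumptions.

(A1) The outcome laws and their truncated versions satisfy Cramér's classical regularity conditions, with continuous Fisher information. The function $p(\cdot,x)$ is smooth and takes values in $(0,1)$.

(A2) $I^{tr}$ is nonsingular, and the MTLE $\hat\beta^{tr}$ is consistent along design sequences.

At $\beta_0$, define

$$
\Delta^{tr}=m^{-1/2}\sum_{e\in A}\psi_{\beta_0}(Y_e,X_e),\qquad 
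\Delta^{bin}=m^{-1/2}\sum_{e\in R}\frac{(A_e-p_e)\dot p_e}{p_e(1-p_e)},
$$

and put $\Delta=\Delta^{tr}+\Delta^{bin}$. Let $\beta_n=\beta_0+h_n/\sqrt m$ with $h_n$ bounded. The usual Taylor expansions give, under $\mathbb P_{\beta_0,R}$,

$$
\log\frac{d\mathbb P_{\beta_n,R}}{d\mathbb P_{\beta_0,R}}=h_n^\top\Delta-\tfrac12h_n^\top I^{or}h_n+o_P(1),\tag{2}
$$

$$
m^{-1/2}\Psi_R(\beta_n)=\Delta-I^{or}h_n+o_P(1).\tag{3}
$$

They also give $\sqrt m(\hat\beta^{tr}-\beta_n)\Rightarrow N(0,(I^{tr})^{-1})$ under $\mathbb P_{\beta_n,R}$.

### 2.3 Forbidden patterns

Let $\mathcal F$ be a finite family of connected graphs, each with at least two vertices. Let $\mathcal H$ be the class of graphs with no induced subgraph in $\mathcal F$. Because the patterns are connected, $\mathcal H$ is closed under disjoint unions. Write $K_s^-$ and $K_{s,s}^-$ for $K_s$ and $K_{s,s}$ with one edge removed.

**Definition 2 (Rigidity).** For a tree $T$ and an integer $s\ge3$, let $\mathcal H(T,s)$ be the class of graphs with no induced $T$, $K_s^-$ or $K_{s,s}^-$. A class is *rigid* if it is contained in some $\mathcal H(T,s)$.

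Thus $\mathcal H$ is rigid exactly when $\mathcal F$ includes a tree, a clique with at most one edge removed, and a complete bipartite graph with at most one edge removed. One pattern may play several roles, as the three-vertex path does for transitivity. Forbidding the triangle and the four-vertex path gives a rigid class. Forbidding the triangle and the five-vertex path does not.

### 2.4 Example: bounded overlap implies rigidity

In Section 1.1, no graph has an induced star $K_{1,a+1}$. This excludes a tree, and it excludes $K_{s,s}^-$ for $s>a$.

Now suppose that overlaps are at most $b$, and consider an induced $K_s^-$ with $s>a^2b+1$. A vertex of full degree shares some team with more than $ab$ other vertices of the copy. Every remaining vertex of the copy then has more than $ab$ neighbors in this team, and so must belong to it. This contradicts the missing edge. The class is therefore rigid.

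## 3 The Structure of Rigid Classes

In this section and the next, $R\in\mathcal H(T,s)$, and $T$ has $t$ vertices. Constants may depend on $T$ and $s$, but never on $n$ or $R$. Let $d(u)$, $N(u)$ and $N[u]$ denote the degree, neighborhood and closed neighborhood in $R$.

Write $x\simeq y$ if $x$ and $y$ are equal or adjacent. Two sets are *joined* if $x\simeq y$ for every $x$ in the first and every $y$ in the second. A set is joined to itself exactly when it is a clique.

### 3.1 Pure sets

**Definition 3 (Purity).** A nonempty set $U$ is *$\gamma$-pure* if every actor $z$ satisfies either $U\subset N[z]$ or $|U\cap N[z]|<\gamma|U|$.

**Lemma 1.** *There is an integer $\lambda$ such that, for every $\gamma\in(0,1)$, every nonempty set $S$ has a $\gamma$-pure subset of size at least $\gamma^\lambda|S|$.*

*Proof.* Put $S_0=S$. If $S_{i-1}$ is not pure, choose an actor $z_i$ that violates purity. Choose $x_i\in S_{i-1}\setminus N[z_i]$, and put $S_i=S_{i-1}\cap N[z_i]$. Then $|S_i|\ge\gamma|S_{i-1}|$, so it suffices to bound the number of steps.

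We have $x_i\not\simeq z_i$, and $x_j\simeq z_i$ for $i<j$. Hence the $x_i$ are distinct, and so are the $z_i$. Color each pair $i<j$ by whether $x_ix_j\in R$, whether $z_iz_j\in R$, and whether $x_j=z_i$. After sufficiently many steps, Ramsey's theorem gives a monochromatic subsequence, which we relabel $1,\dots,2s-1$. On it, $x_j\ne z_i$ for $i<j$, since otherwise $x_2=z_1=x_3$.

The sets $\{z_1,\dots,z_s\}$ and $\{x_s,\dots,x_{2s-1}\}$ are therefore disjoint, and $z_sx_s$ is the only missing edge between them. Each is a clique or an independent set. If both are independent, they induce $K_{s,s}^-$. Otherwise we obtain an induced $K_{s+1}^-$. Both cases are impossible. □

### 3.2 Random walks and maximal cliques

We use the excluded tree through the following observation.

**Lemma 2.** *Consider a stationary reversible finite Markov chain whose states are labeled by actors, and let $u_0,u_1,\dots$ be its successive labels. The following cannot all hold: $u_0\simeq u_1$ always; $\mathbb P(u_0=u_1)\le t^{-2}$; and $\mathbb P(u_0\simeq u_i)\le t^{-2}$ for $2\le i<t$.*

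*Proof.* Run the chain along $T$, starting from stationarity at a root and moving independently to children. By reversibility, every path of $T$ carries a stationary trajectory. A union bound over the $\binom t2$ pairs shows that the labels form an induced copy of $T$ with positive probability. □

Put $K=st^3$.

**Lemma 3.** *The members of each maximal clique can be divided into residents and guests so that each clique has at most $K$ guests, and each actor is a resident of at most $K$ maximal cliques.*

*Proof.* An actor outside a maximal clique has fewer than $s$ neighbors in it, because $K_s^-$ is excluded. In particular, distinct maximal cliques share fewer than $s$ actors.

Consider the bipartite incidence graph of actors and maximal cliques. Suppose that it has a nonempty subgraph of minimum degree greater than $K$. Let $u_0,Q_1,u_1,Q_2,\dots$ be the stationary simple random walk on this subgraph, started on the actor side. Then $u_0\simeq u_1$ and $\mathbb P(u_0=u_1)\le1/K$. Writing $a_i=\mathbb P(u_0\simeq u_i)$, we have

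$$
a_i\le s/K+\mathbb P(u_0\in Q_i).
$$

For $i\ge3$, the last term is at most $a_{i-1}$. For $i=2$, note that $\mathbb P(Q_1=Q_2)\le1/K$. Given $(Q_1,u_1,Q_2)$, the actor $u_0$ is uniform on more than $K$ members of $Q_1$. Hence $\mathbb P(u_0\in Q_2)\le(1+s)/K$. It follows that $a_i\le(i+1)s/K\le t^{-2}$ for $2\le i<t$, contradicting Lemma 2.

We can therefore exhaust the incidence graph by repeatedly deleting a node of degree at most $K$. Call $u\in Q$ a resident if $u$ is deleted before $Q$, and a guest otherwise. □

### 3.3 Most relationships lie in large joins

**Proposition 1.** *For every $\epsilon>0$ there are $c>0$ and $C$ with the following property. For all but $\epsilon m+Cn$ edges $uv\in R$, there are joined sets $S\subset N(u)$ and $S'\subset N(v)$ such that*

$$
|S|\ge c\,d(u),\qquad |S'|\ge c\,d(v),\qquad \max_{x\in S}d(x)\le d(v),\qquad \max_{y\in S'}d(y)\le d(u).
$$

*Proof.* We may take $\epsilon<1$ and prove the bound with $6\epsilon$ in place of $\epsilon$. We assign to each actor $u$ a bounded number of subsets of $N(u)$, called its *parts*. An edge $uv$ is *framed* if $v$ lies in a part of $u$, $u$ lies in a part of $v$, and these two parts are joined.

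*Step 1: Cliques.* Whenever $u$ is a resident of $Q$, make $Q\setminus\{u\}$ a part of $u$. Edges between two residents of the same maximal clique are then framed. At most $K^2n$ edges connect a resident to a guest of the same maximal clique. Let $G$ consist of the edges of neither kind.

Any clique $U\subset N_G(u)$ has at most $K$ members. Indeed, all its members are guests of a maximal clique containing $U\cup\{u\}$.

*Step 2: Pure parts.* Put $\gamma=\epsilon/t^3$. Use Lemma 1 to remove $\gamma$-pure sets from $N_G(u)$ until at most $\epsilon d(u)$ actors remain. Make each removed set a part of $u$, and call it a pure part. Each has size at least $\gamma^\lambda\epsilon d(u)$. Thus $u$ has at most $L=K+\gamma^{-\lambda}/\epsilon$ parts in total.

Define a graph $\Gamma$ whose nodes are the pairs $(u,U)$, where $U$ is a pure part of $u$. Connect $(u,U)$ to $(v,U')$ when $v\in U$, $u\in U'$, and $U,U'$ are not joined. All but $2\epsilon m$ of the unframed edges of $G$ give edges of $\Gamma$.

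Suppose that $\Gamma$ has a nonempty subgraph in which every node $(u,U)$ has degree greater than $\epsilon|U|+K$. No such $U$ is a clique, by Step 1. Let $(u_i,U_i)$ be the stationary simple random walk on this subgraph. Given the past, $u_i$ is uniform on a subset of $U_{i-1}$ of size at least $\epsilon|U_{i-1}|$. Purity therefore gives

$$
a_i:=\mathbb P(u_0\simeq u_i)\le\gamma/\epsilon+\mathbb P(U_{i-1}\subset N[u_0]).
$$

For $i\ge4$, the last term is at most $a_{i-2}$, because $u_{i-2}\in U_{i-1}$.

For $i=2,3$, the sets $U_1$ and $U_{i-1}$ are not joined. Condition on states $1,\dots,i-1$, and choose $z\in U_{i-1}$ with $U_1\not\subset N[z]$. The event $U_{i-1}\subset N[u_0]$ requires $u_0\in N[z]$. By reversibility and the purity of $U_1$, this has conditional probability at most $\gamma/\epsilon$.

Thus $a_i\le i\gamma/\epsilon\le t^{-2}$ for $2\le i<t$, contradicting Lemma 2. Deleting nodes one at a time now shows that $\Gamma$ has at most

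$$
\sum_{(u,U)}(\epsilon|U|+K)\le2\epsilon m+KLn
$$

edges. So all but $4\epsilon m+(K^2+KL)n$ edges of $R$ are framed.

*Step 3: Degrees.* Put $c=\epsilon/L$. Order each part of $u$ by increasing degree. Discard the edges from $u$ to its first $\lfloor c\,d(u)\rfloor$ members, or to all its members if there are fewer. This discards at most $2\epsilon m$ edges. If a surviving edge $uv$ is framed by $U$ and $U'$, take $S$ to be the initial segment of $U$ ending at $v$, and $S'$ the initial segment of $U'$ ending at $u$. □

## 4 Imputing the Relationship Graph

Equation (1) reduces oracle efficiency to estimating weighted totals of $R$ with error $o_P(\sqrt m)$. Here we do this when the probabilities $p_e$ are given.

**Theorem 1 (Imputation theorem).** *Fix $T$, $s$, $p_0\in(0,1)$ and $\epsilon>0$. There are a constant $C$ and a randomized procedure with the following property. Let $R\in\mathcal H(T,s)$, and let the $A_e$ be independent Bernoulli$(p_eR_e)$ variables, with $p_e\ge p_0$. From $A$ and $(p_e)$, the procedure computes $(\hat R_e)$ such that $\mathbb E\hat R_e=R_e$ for every pair, and*

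$$
\mathbb E\Big(\sum_e\omega_e(\hat R_e-R_e)\Big)^2\le\epsilon m+Cn
$$

*for all deterministic weights with $|\omega_e|\le1$.*

Put $k=s^2$, $r=2k+6$ and $\eta=p_0/r$. We first turn $A$ into $r$ independent *replicates*, each of which retains the edges of $R$ independently with probability $\eta$. Keep each $e\in A$ with probability $\{1-(1-\eta)^r\}/p_e$, which is at most one. For a kept edge, draw $r$ independent Bernoulli$(\eta)$ indicators, conditioned on not all being zero. For every other pair, set all $r$ indicators to zero. These indicators have the required joint law.

### 4.1 Certificates

**Definition 4 (Certificate).** A *certificate* for a pair $e$ is a set $P_e$ of at most $k$ pairs such that $e\in R$ or $P_e\cap R\ne\emptyset$. It is *clean* if $P_e\cap R=\emptyset$, and *dirty* otherwise. Given a set of selected pairs, each with a certificate, its *loss* is the number of unselected edges of $R$ plus the number of dirty certificates.

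A clean certificate proves that $e$ is a relationship, although we cannot observe whether a certificate is clean. We obtain a small loss by covering most of $R$ with sets of bounded size, and then working within each set.

**Lemma 4.** *For every $\delta>0$ there is $\Lambda$ such that, for every integer $w\ge\sqrt{\Lambda/\eta}$, the following holds with some constant $C$. If $n\ge2w$, two replicates yield a random list of sets of $2w$ actors, called windows, whose expected length is at most $\Lambda m/w^2$. The expected number of edges of $R$ contained in no window is at most $\delta m+Cn$.*

*Proof.* Each edge $xy$ of the second replicate independently opens a window with probability $\Lambda/(\eta w^2)$. The window contains $w$ uniformly chosen neighbors of $x$ in the first replicate, or all of them if there are fewer. It contains an independent such sample for $y$, and is padded arbitrarily to size $2w$. The expected number of windows is $\Lambda m/w^2$.

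Apply Proposition 1 with $\delta/3$. Let $D\ge w$ be a large constant. At most $Dn$ edges have an endpoint of degree less than $D$. Fix any other edge $uv$ to which the proposition applies. By splitting their intersection, we may make $S$ and $S'$ disjoint, with sizes at least $c\,d(u)/3$ and $c\,d(v)/3$.

By Chebyshev's inequality, for large $D$ the following holds with probability at least $1-\delta/3$. In the first replicate, $u$ has at least $\eta c\,d(u)/6$ neighbors $x\in S$, and $v$ has at least $\eta c\,d(v)/6$ neighbors $y\in S'$.

Condition on such a first replicate. Each of these pairs $xy$ belongs to $R$. Independently, each opens a window containing $u$ and $v$ with probability at least

$$
\frac{\Lambda}{w^2}\cdot\frac{w}{d(v)}\cdot\frac{w}{d(u)},
$$

because $d(x)\le d(v)$ and $d(y)\le d(u)$. Hence $uv$ is missed with conditional probability at most $\exp(-\Lambda\eta^2c^2/36)$. Choose $\Lambda$ to make this at most $\delta/3$. □

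**Lemma 5.** *For every $\delta>0$ and all sufficiently large $N$, given any set $W$ of $N$ actors, two replicates yield selected pairs in $W$, with certificates, whose expected loss within $W$ is at most $\delta N^2$.*

*Proof.* Fix a small $\gamma<1/8$. For sets $U,U'$, let $\rho(U,U')$ be the fraction of ordered pairs in $U\times U'$ that are edges of $R$. Let $\hat\rho(U,U')$ be the same fraction in the first replicate, divided by $\eta$.

By Lemma 1, all but $\gamma N$ actors of $W$ can be partitioned into $\gamma$-pure sets of size at least $\gamma^{\lambda+1}N$. If two of these sets, possibly equal, are joined, then $\rho\ge1-o(1)$ as $N\to\infty$. Otherwise $\rho\le2\gamma$. To see this, choose $z\in U'$ with $U\not\subset N[z]$. Fewer than $\gamma|U|$ members of $U$ lie in $N[z]$, and each other member has fewer than $\gamma|U'|$ neighbors in $U'$.

Hoeffding's inequality and a union bound over at most $4^N$ pairs of sets show that, with probability $1-o(1)$, we have $|\hat\rho-\rho|\le\gamma/2$ for all equal or disjoint sets of the stated size. The procedure searches for a partition with the stated size and covering properties in which every pair of sets is either *dense*, meaning $\hat\rho\ge1-\gamma$, or *sparse*, meaning $\hat\rho\le3\gamma$. If none exists, it selects nothing.

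On the preceding event the search succeeds. Dense pairs then have $\rho\ge1-4\gamma$, and sparse pairs have $\rho\le4\gamma$. At most $5\gamma N^2$ edges lie outside dense pairs.

For distinct $u\in U$ and $v\in U'$ with $(U,U')$ dense, perform $L$ independent trials. In each, put $u_1=u$ and $v_1=v$. Draw $u_2,\dots,u_s$ from $U$ and $v_2,\dots,v_s$ from $U'$, uniformly and independently. The *required* pairs are:

- all $u_iv_j$ other than $uv$;
- all $u_iu_j$ with $i<j$, if $(U,U)$ is dense;
- all $v_iv_j$ with $i<j$, if $(U',U')$ is dense.

If $(U,U)$ and $(U',U')$ are both sparse, let $P_{uv}$ consist of all the pairs $u_iu_j$ and $v_iv_j$ with $i<j$. Otherwise let $P_{uv}$ be empty. A trial succeeds if its $2s$ actors are distinct and all its required pairs appear in the second replicate. In that case $P_{uv}$ is a certificate: if neither $uv$ nor a member of $P_{uv}$ were in $R$, we would have an induced $K_{s,s}^-$ or $K_{s+1}^-$. Select $uv$ with the certificate from its first successful trial, if there is one.

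To bound the loss, take $(u,v)$ uniform in $U\times U'$. With probability at least $1-8Ls^2\gamma-o(1)$, the actors drawn in all the trials are distinct from each other and from $u,v$, all required pairs lie in $R$, and all proposed sets $P_{uv}$ avoid $R$. The trials then use disjoint required pairs. They succeed independently, each with probability at least $\eta^{2s^2}$. The expected loss is therefore at most

$$
N^2\big\{5\gamma+8Ls^2\gamma+(1-\eta^{2s^2})^L+o(1)\big\}.
$$

Choose $L$, then $\gamma$, and then $N$. □

**Corollary 1.** *For every $\delta>0$ there is $C$ such that four replicates yield selected pairs, with certificates, of expected loss at most $\delta m+Cn$.*

*Proof.* Apply Lemma 4 with $\delta/2$, taking $w$ large. In every window apply Lemma 5 with $\delta/(8\Lambda)$, using the other two replicates. If a pair is selected more than once, keep any one certificate. The total loss is at most the number of uncovered edges plus the sum of the losses within windows, which gives the bound. If $n<2w$, select nothing, since $m\le wn$. □

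### 4.2 Proof of the imputation theorem

One hidden edge may belong to many certificates, so even a small number of dirty certificates can produce strongly correlated errors. We remove the harmful groups of certificates before imputing.

*Proof of Theorem 1.* Apply Corollary 1, with $\delta$ to be chosen last. Condition on the selected set $\mathcal C$ and its certificates, and let $\mathcal L$ be the loss. Put $J_e=P_e\cap R$. For a nonempty set $J$ contained in some certificate, and for $\mathcal D\subset\mathcal C$, define

$$
n_J=|\{e\in\mathcal C:J\subset P_e\}|,\qquad 
M_J(\mathcal D)=|\{e\in\mathcal D\setminus R:J_e\subset J\subset P_e\}|.
$$

By the definition of a certificate, $M_J(\mathcal D)=0$ whenever $J\cap R=\emptyset$.

Given two fresh replicates $B$ and $B'$, put $\xi_e=1-B_e/\eta$ and $\xi'_e=1-B'_e/\eta$. These variables equal one off $R$. On $R$ they are independent and centered, with variance at most $1/\eta$. Consider the statistic

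$$
Z_J(\mathcal D)=\sum_{e\in\mathcal D:\,J\subset P_e}\xi_e\prod_{f\in P_e\setminus J}\xi'_f .
$$

Each term with $e\in R$ is centered and orthogonal to all other terms. Group the terms with $e\notin R$ according to $J'=J\cup J_e$. The group $J'=J$ contributes the constant $M_J(\mathcal D)$. Every other group contributes at most $M_{J'}(\mathcal D)$ copies of $\prod_{f\in J'\setminus J}\xi'_f$, and these products are centered and mutually orthogonal. Thus

$$
\mathbb E\{Z_J(\mathcal D)-M_J(\mathcal D)\}^2\le\eta^{-k-1}\Big(n_J+\sum_{J'\supsetneq J}M_{J'}(\mathcal D)^2\Big).\tag{4}
$$

*Screening.* Put $\mathcal C_k=\mathcal C$ and $b_{k+1}=0$. For $j=k,\dots,1$, define

$$
v_j=\eta^{-k-1}(1+2^kb_{j+1}),\qquad \tau_j^2=\frac{2^kv_j}{\epsilon\eta},\qquad b_j=2\tau_j^2+2v_j .
$$

Note that $b_j\ge b_{j+1}$. At stage $j$, use two fresh replicates, and reject each $J$ of size $j$ for which $|Z_J(\mathcal C_j)|>\tau_j\sqrt{n_J}$. Obtain $\mathcal C_{j-1}$ by removing every pair whose certificate contains a rejected set.

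We claim that

$$
\mathbb E\,M_J(\mathcal C_{j-1})^2\le b_jn_J\qquad\text{whenever }|J|\ge j.\tag{5}
$$

We argue by downward induction on $j$. For $|J|>j$, the claim follows from the previous stage, because removing pairs can only decrease $M_J$. For $|J|=j$, combine (4), the induction hypothesis, and the bound $\sum_{J'\supsetneq J}n_{J'}\le2^kn_J$. This gives

$$
\mathbb E\{Z_J(\mathcal C_j)-M_J(\mathcal C_j)\}^2\le v_jn_J .\tag{6}
$$

If $J$ is rejected, then $M_J(\mathcal C_{j-1})=0$. Otherwise

$$
M_J(\mathcal C_{j-1})\le\tau_j\sqrt{n_J}+|Z_J(\mathcal C_j)-M_J(\mathcal C_j)|.
$$

Squaring and taking expectations proves (5).

By (6), a set $J$ disjoint from $R$ is rejected with probability at most $\epsilon\eta/2^k$. A pair with a clean certificate is therefore removed with probability at most $\epsilon\eta$. Hence

$$
\mathbb E|R\setminus\mathcal C_0|\le\mathcal L+\epsilon\eta m.
$$

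*Imputation.* With the last two replicates, define

$$
\hat R_e=1-\xi_e+\mathbf 1\{e\in\mathcal C_0\}\,\xi_e\prod_{f\in P_e}\xi'_f,
$$

where the last term is zero for $e\notin\mathcal C_0$. The error $\hat R_e-R_e$ vanishes outside $R\cup\mathcal C_0$. On the remaining pairs it is

$$
\begin{cases}
-\xi_e,& e\in R\setminus\mathcal C_0,\\
-\xi_e\big(1-\prod_{f\in J_e}\xi'_f\big),& e\in R\cap\mathcal C_0,\\
\prod_{f\in J_e}\xi'_f,& e\in\mathcal C_0\setminus R.
\end{cases}
$$

The second expression vanishes for a clean certificate. In the third, $J_e$ is nonempty. All errors are therefore centered, which proves unbiasedness. The same orthogonality as in (4) gives

$$
\mathbb E\Big(\sum_e\omega_e(\hat R_e-R_e)\Big)^2
\le\eta^{-1}\mathbb E|R\setminus\mathcal C_0|+2\eta^{-k-1}\mathcal L+\eta^{-k}\sum_{\emptyset\ne J\subset R}\mathbb E\,M_J(\mathcal C_0)^2 .
$$

Only dirty certificates contain a nonempty subset of $R$, so $\sum_{\emptyset\ne J\subset R}n_J\le2^k\mathcal L$. By (5), the right side is at most $\epsilon m+C_1\mathcal L$, where $C_1$ depends only on $k$, $\eta$ and $\epsilon$. In particular, $C_1$ does not depend on $\delta$. Take $\delta=\epsilon/C_1$ and average over $\mathcal C$ and its certificates. This proves the theorem with $2\epsilon$ in place of $\epsilon$, which suffices. □

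## 5 Main Result: All-or-Nothing Theorem

For $G\in\mathcal H$ with $m$ edges, define the neighborhood

$$
\mathcal N(G,M)=\{R\in\mathcal H:R\subset G,\ |G\setminus R|\le M\sqrt m\}.
$$

A loss $\ell\ge0$ is bowl-shaped if its sublevel sets are convex and symmetric.

**Theorem 2 (All-or-nothing theorem).** *Assume (A1) and (A2), and let $\mathcal H$ be defined by finitely many connected forbidden induced subgraphs.*

*(a) Suppose that $\mathcal H$ is rigid. There is a randomized estimator $\hat\beta$, depending only on the data, the outcome model and $\mathcal H$, with the following property. Along every design sequence in $\mathcal H$ with $m/n\to\infty$, and for every $\beta_n=\beta_0+O(m^{-1/2})$,*

$$
\sqrt m(\hat\beta-\beta_n)\Rightarrow N(0,(I^{or})^{-1})\qquad\text{under }\mathbb P_{\beta_n,R}.
$$

*(b) Suppose that $\mathcal H$ is not rigid. There is $\kappa>0$ such that, for all integers $d_n\to\infty$ with $d_n\le n^\kappa$, there is a design sequence $(G_n,X)$ in $\mathcal H$ with $m\sim nd_n/2$ and the following property. For every estimator $\hat\beta$, even one that is randomized and knows $G_n$, and every bounded continuous bowl-shaped loss $\ell$,*

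$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le M}\ \sup_{R\in\mathcal N(G_n,M)}
\mathbb E_{\beta_0+h/\sqrt m,\,R}\;\ell\big(\sqrt m(\hat\beta-\beta_0)-h\big)\ \ge\ \mathbb E\,\ell(Z),
$$

*where $Z\sim N(0,(I^{tr})^{-1})$. The MTLE attains equality.*

*Proof of (a).* Let $C_j$ be the constant in Theorem 1 for $\epsilon=p_0=1/j$, where $j\ge2$. Choose positive numbers $D_j\ge jC_j$ with $D_{j+1}\ge2D_j$. Let $\hat\Psi_j(\beta)$ be (1) with $R_e$ replaced by the corresponding $\hat R_e$, computed from the probabilities $p_e(\beta)$.

Let $\hat\jmath$ be the largest $j$ with $D_j\le|A|/n$. Round the MTLE to a nearest point $\tilde\beta$ of the grid $2^{-i}\mathbb Z^q$, where $4^i\le|A|<4^{i+1}$. Define

$$
\hat\beta=\tilde\beta+\hat I^{-1}\hat\Psi_{\hat\jmath}(\tilde\beta),\qquad 
\hat I=\sum_{e\in A}\frac{i^{or}(\tilde\beta,X_e)}{p_e(\tilde\beta)}.
$$

With probability tending to one, all these quantities are defined. Otherwise return an arbitrary value.

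First take deterministic sequences $j_n\to\infty$ with $D_{j_n}\le m/n$, and $\beta'_n=\beta_0+O(m^{-1/2})$. Under $\mathbb P_{\beta'_n,R}$, apply Theorem 1 to each coordinate of the bounded weights $\dot p_e/(1-p_e)$. It gives

$$
\mathbb E\,|\hat\Psi_{j_n}(\beta'_n)-\Psi_R(\beta'_n)|^2=O(m/j_n+C_{j_n}n)=o(m).
$$

By (2), the laws $\mathbb P_{\beta'_n,R}$ and $\mathbb P_{\beta_0,R}$ are mutually contiguous. This remains true after adjoining the auxiliary randomness. So the difference is $o_P(\sqrt m)$ under $\mathbb P_{\beta_0,R}$ as well.

Under $\mathbb P_{\beta_0,R}$, the ratio $|A|/m$ converges in probability to a positive constant. With probability tending to one, each of $\hat\jmath$ and $i$ therefore takes one of at most two deterministic values. Moreover, $\hat\jmath\to\infty$, $D_{\hat\jmath}\le m/n$, and $\tilde\beta-\beta_0=O_P(m^{-1/2})$. With arbitrarily high probability, then, $(\hat\jmath,\tilde\beta)$ lies in a deterministic set of bounded size. A union bound extends the preceding estimate, and also (3), to this random pair:

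$$
m^{-1/2}\hat\Psi_{\hat\jmath}(\tilde\beta)=\Delta-I^{or}\sqrt m(\tilde\beta-\beta_0)+o_P(1).
$$

Since $\hat I/m\to I^{or}$ in probability,

$$
\sqrt m(\hat\beta-\beta_0)=(I^{or})^{-1}\Delta+o_P(1).
$$

Le Cam's third lemma gives the stated limit under $\beta_n$. □

*Proof of (b).* We first construct $G_n$, together with a partition of its edges into *cells* of size $o(\sqrt m)$. Deleting at most one edge from each cell will leave a graph in $\mathcal H$. Let $g\ge3$ bound the number of vertices in every forbidden pattern, and put $\kappa=1/(g+1)$. Since $\mathcal H$ is not rigid, one of three cases applies.

*Case 1: $\mathcal H$ contains every tree.* Every forbidden pattern then contains a cycle, so $\mathcal H$ contains all graphs of girth greater than $g$. A random graph with edge probability $n^{1/g-1}$ has order $n^{1+1/g}$ edges and, in expectation, $O(n)$ cycles of length at most $g$. Delete one edge from each such cycle, as in Erdős (1959), and keep $\lfloor nd_n/2\rfloor$ of the remaining edges. The cells are single edges.

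*Case 2: $\mathcal H$ contains every $K_s^-$.* Take as many disjoint copies of $K_{d_n+1}$ as possible, leaving the other actors isolated. The cells are these copies. Their size is $O(d_n^2)=o(\sqrt m)$, because $d_n=o(n^{1/3})$.

*Case 3: $\mathcal H$ contains every $K_{s,s}^-$.* Use copies of $K_{d_n,d_n}$ in the same way.

In each case, assign covariates to the edges so that their frequencies tend to $\nu$.

Next we choose a prior on $R$ that cancels the information in $A$. Unless an argument is displayed, $p$ and $\dot p$ are evaluated at $\beta_0$. Fix $M$, and put

$$
M'=M\max_x\frac{|\dot p(x)|}{p(x)},\qquad 
\theta_h(x)=M'+\frac{h^\top\dot p(x)}{p(x)}\in[0,2M']\quad(|h|\le M).
$$

Independently in each cell, delete at most one edge, choosing $e$ with probability $\theta_h(X_e)/\sqrt m$. This is possible for large $n$, because the cells have size $o(\sqrt m)$. Let $\bar{\mathbb P}_h$ be the law of the data under this prior and $\beta=\beta_0+h/\sqrt m$.

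Deleting $e$ multiplies the likelihood by $(1-A_e)/(1-p_e(\beta))$. Therefore

$$
\frac{d\bar{\mathbb P}_h}{d\mathbb P_{\beta,G_n}}=\prod_{\text{cells }c}(1+\zeta_c),\qquad 
\zeta_c=m^{-1/2}\sum_{e\in c}\theta_h(X_e)\frac{p_e(\beta)-A_e}{1-p_e(\beta)} .
$$

Under $\mathbb P_{\beta_0,G_n}$, the $\zeta_c$ are independent and uniformly $o(1)$, and $\mathbb E\zeta_c=O(|c|/m)$. Hence $\sum_c(\mathbb E\zeta_c)^2\to0$, and Chebyshev's inequality gives

$$
\sum_c\zeta_c^2=\mathbb E_\nu\frac{\theta_h^2p}{1-p}+o_P(1).
$$

Expanding $p_e(\beta)$ gives

$$
\sum_c\zeta_c=-m^{-1/2}\sum_{e\in G_n}\theta_h(X_e)\frac{A_e-p_e}{1-p_e}+\mathbb E_\nu\frac{\theta_h\,h^\top\dot p}{1-p}+o_P(1).
$$

Now expand $\log(1+\zeta_c)$ to second order and add (2). The terms involving the binary information depend on $h$ only through $\theta_h-h^\top\dot p/p$, which equals $M'$. We obtain

$$
\log\frac{d\bar{\mathbb P}_h}{d\mathbb P_{\beta_0,G_n}}=h^\top\Delta^{tr}-\tfrac12h^\top I^{tr}h+\Xi_n+o_P(1),
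$$

where

$$
\Xi_n=-\frac{M'}{\sqrt m}\sum_{e\in G_n}\frac{A_e-p_e}{1-p_e}-\frac{M'^2}{2}\,\mathbb E_\nu\frac{p}{1-p}
$$

does not depend on $h$.

The pair $(\Delta^{tr},\Xi_n)$ is asymptotically normal. Its components are uncorrelated, because $\mathbb E(\Delta^{tr}\mid A)=0$. The limit of $\Xi_n$ has mean equal to minus half its variance. By Le Cam's first and third lemmas, $\bar{\mathbb P}_0$ and $\mathbb P_{\beta_0,G_n}$ are mutually contiguous, and $\Delta^{tr}\Rightarrow N(0,I^{tr})$ under $\bar{\mathbb P}_0$. Thus the experiments $(\bar{\mathbb P}_h)_{|h|\le M}$ are locally asymptotically normal with information $I^{tr}$.

By the Hájek–Le Cam asymptotic minimax theorem (see Le Cam and Yang, 2000), their limiting maximum risk is at least the minimax risk for estimating $h$ from $N(h,(I^{tr})^{-1})$ over $|h|\le M$. The latter tends to $\mathbb E\ell(Z)$ as $M\to\infty$.

Uniformly in $h$, the prior puts probability $1-o(1)$ on $\mathcal N(G_n,2M'+1)$. Since $\ell$ is bounded, the lower bound follows. Finally, every sequence of graphs in $\mathcal N(G_n,M)$ is a design sequence with $m(1+o(1))$ edges. The limit law of the MTLE in Section 2.2 therefore gives equality. □

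**Remark 1.** Part (a) uses only the inclusion $\mathcal H\subset\mathcal H(T,s)$. Case 2 of part (b) uses only that the class contains all disjoint unions of cliques and graphs $K_s^-$. Together with Section 2.4, these facts prove both claims in Section 1.1.

**Remark 2.** In a rigid class, $\mathbb E_{\beta,R}\hat\Psi_j(\beta)=0$ exactly, for every actor set, provided that all $p_e(\beta)\ge1/j$. So the true parameter solves the expected estimating equation in every sample. This is the analogue, for an estimating function, of the invariance criterion of D'Amour and Airoldi.

### 5.1 Example: the restriction on degree growth is needed

Let $\mathcal H_0$ consist of the graphs whose components are cliques or copies of $K_s^-$. Equivalently, forbid the connected graphs on at most six vertices that have at least two nonadjacent pairs. Indeed, a connected graph with two nonadjacent pairs either contains an induced four-vertex path, or has a common neighbor for each of the two pairs. This class is not rigid.

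**Proposition 2.** *Assume (A1) and (A2). For $\mathcal H_0$, the conclusion of Theorem 2(b) holds whenever $d_n\to\infty$ and $d_n=o(n^{1/3})$. The conclusion of Theorem 2(a) holds along all design sequences with $m/n^{4/3}\to\infty$.*

*Proof.* The first claim is Case 2 above.

For the second, any two actors in a component of size $N$ have at least $N-4$ common neighbors. A union bound shows that, with probability tending to one, every component of $R$ with at least $n^{1/3}$ actors is connected in $A$. The components of $A$ of this size are then exactly those of $R$.

Put $\hat R_e=1$ within these components, and $\hat R_e=A_e/p_e$ elsewhere. The large components have at most $n^{2/3}$ missing edges in total. The small ones contain at most $n^{4/3}$ edges. A total with bounded weights therefore has error $O_P(n^{2/3})=o_P(\sqrt m)$. The one-step argument in part (a) now applies. □

## 6 Discussion

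The tradeoff between robustness and efficiency in CIR models depends on the local structure of relationships. For a rigid class with diverging average degree, there is no asymptotic tradeoff: the oracle variance is available without specifying a sparsity rate. For the other classes considered here, even a correct sparsity rate, including its leading constant, does not improve the worst case at the degrees covered by Theorem 2(b).

The oracle-efficient estimator establishes what is possible, but its constants are very large and we do not propose it for routine use. It also starts from the MTLE, so Theorem 2(a) does not cover binary outcomes, although Theorem 1 uses only the binary graph. Two further questions remain open. One is to classify infinite lists of forbidden patterns. The other is to find, for each non-rigid class, the degree beyond which the MTLE can be improved. Proposition 2 answers the second question for one class.

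## References

Atminas, A. and V. Lozin (2022). A dichotomy for graphs of bounded degeneracy. arXiv:2206.09252.

Chang, J., E. D. Kolaczyk, and Q. Yao (2022). Estimation of subgraph densities in noisy networks. *Journal of the American Statistical Association* 117, 361–374.

D'Amour, A. and E. Airoldi. Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript.

Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics* 11, 34–38.

Fabiański, G., M. Pilipczuk, S. Siebertz, and S. Toruńczyk (2019). Progressive algorithms for domination and independence. *STACS 2019*. arXiv:1811.06799.

Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* 63, 277–284.

Kierstead, H. A. and S. G. Penrice (1994). Radius two trees specify χ-bounded classes. *Journal of Graph Theory* 18, 119–129.

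Klusowski, J. M. and Y. Wu (2020). Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli* 26, 1635–1664.

Le Cam, L. and G. L. Yang (2000). *Asymptotics in Statistics: Some Basic Concepts*, second edition. Springer.

Malliaris, M. and S. Shelah (2014). Regularity lemmas for stable graphs. *Transactions of the American Mathematical Society* 366, 1551–1585.

Sanathanan, L. (1972). Estimating the size of a multinomial population. *Annals of Mathematical Statistics* 43, 142–152.
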